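# When Picking the Winner Is Almost Free: McNemar Verification of the Best Binary-Scored Model at Small Levels or Large Discordance

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to name the best of many models from one evaluation panel is to require the top scorer to beat every rival in an unadjusted paired test. Gaussian theory bounds the error of this rule by twice the one-sided level, and for graded scores the factor two is unavoidable. We show that binary scores nearly remove it. Assume iid items, candidates fixed independently of the panel, and arbitrary dependence among candidates within an item. For exact one-sided McNemar tests at level $\tau<1/2$, the worst-case probability of verifying an inferior model lies between $\tau/(1-\tau)$ and $\tau+C\tau^{1+\epsilon}$. The worst case ranges over all panel sizes, numbers of models, and joint laws. At fixed levels we obtain an explicit limiting bound as discordance counts grow, again for any number of models. It is 3.2% for two-sided 5% tests. Consequently, the unadjusted two-sided rule is valid in finite samples at all sufficiently small levels. At every level up to $1/2$, it is valid up to an accuracy tolerance $C_0/n$ on $n$ items. The constants are universal but are not computed.

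## 1 Introduction

Model development produces many related checkpoints, and they are usually scored on the same items. Selecting a checkpoint and certifying it on one panel saves evaluations, but it exposes the certificate to the winner's curse.

Chen and Li [2] identified a case in which reuse is harmless. With binary scores, an exact McNemar test of a preassigned child against the selected parent stays valid, because the parent's luck counts against the upgrade. They also showed that validity can fail when the child is selected on the panel. That is the direction in which most claims are made: the model being promoted is the one that won.

This paper studies the simplest remedy. Call a model *verified* if it significantly beats every other candidate, with no adjustment for their number. For Gaussian estimates with known covariance, one-sided level $\tau$ gives error at most $2\tau$ [5, 13]. That result leaves three difficulties for real panels. Binary outcomes have an unknown joint law. The pool of candidates may be too large for a joint normal approximation. Finally, the usual proof conditions on the winner, and we show that the conditional guarantee is false for binary data.

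The unconditional error nevertheless behaves better than the Gaussian bound suggests. As $\tau\to0$, searching an arbitrarily large pool has the same first-order error as testing one model chosen in advance.

All results assume iid items, binary scores, and a pool fixed independently of the panel. There are four contributions.

- **One rival carries nearly all the risk.** All inferior models but one are together verified with probability at most $C\tau^{1+\epsilon}$. The worst-case error is therefore $(1+o(1))\tau$ as $\tau\to0$ (Theorem 3.1).
- **An explicit bound at conventional levels.** As the discordance count grows, the worst-case error is at most $\tau/\Phi((\sqrt2-1)z_\tau)+o(1)$, where $z_\tau$ is the upper normal quantile (Theorem 3.2).
- **Finite-sample validity.** Unadjusted two-sided tests are valid at small levels. At all levels up to $1/2$, they are valid with either a universal minimum discordance count or an $O(1/n)$ accuracy tolerance (Theorem 3.3).
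- **Limits.** The one-sided level cannot be attained exactly, three score values restore the factor two, and conditioning on the winner can destroy error control (Proposition 3.4).

Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

### 1.1 Related Work

Gutmann and Maymin [5] justified unadjusted two-sided verification for independent populations. Hung and Fithian [7] treated exponential families with Schur-concave carriers. Goldwasser, Fithian and Hooker [4] allowed unequal Gaussian variances, and Sood [13] allowed any known covariance. For two Gaussian means, Sood [12] notes that a one-sided test suffices to claim that the winner is at least as good. Our error criterion is of this type. None of these models covers arbitrary dependent binary outcomes.

Painsky [10] gives finite-sample confidence sets for the best of dependent binomials, with thresholds that depend on the number of candidates or on Rademacher complexity. Kim and Ramdas [8] obtain asymptotic dimension-free validity by sample splitting, and Zhang, Lee and Lei [16] use cross-validation. Confidence sets remain informative when no model is verified, so those papers address a broader task. Inference on the winner's mean is studied in [11, 17].

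The sign relation (2.1) below is the support ordering used by Chen and Li [2]. The proofs also use ghost samples [15], Stein's equation [14], and the principle that stable selections generalize [3]. What is added here is the use of the sign relation between two inferior candidates, together with a row-deletion argument that turns pairwise estimates into bounds for the whole pool.

## 2 Problem Formulation and Binary Geometry

### 2.1 Verified winners

Let $Z_1,\dots,Z_n$ be iid items. Models $0,1,\dots,K$ are fixed independently of them. Model $j$ has score $f_j(Z)\in\{0,1\}$ and accuracy $\mu_j$. Label the models so that $\mu_0=\max_j\mu_j$. The rule does not use this labelling.

For an ordered pair, put $g_{jl}=f_j-f_l$. Let $b_{jl}$ count the rows with $g_{jl}=1$ (repairs), and let $c_{jl}$ count those with $g_{jl}=-1$ (regressions). Write $m_{jl}=b_{jl}+c_{jl}$ for the discordance count and $M_{jl}=b_{jl}-c_{jl}$ for the margin. The exact McNemar $p$-value [9] is
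$$p(b,c)=\Pr\{\operatorname{Bin}(b+c,1/2)\ge b\}.$$

**Definition 2.1 (Verification).** For $0<\tau<1/2$, model $j$ is verified on the event
$$A_j=\{p(b_{jl},c_{jl})\le\tau\text{ for all }l\ne j\}.$$
Define
$$\mathcal E(\tau,m)=\sup\,\Pr\Big(\bigcup_{j\ge1}\big(A_j\cap\{m_{j0}\ge m\}\big)\Big),\qquad \mathcal E(\tau)=\mathcal E(\tau,0),$$
where the supremum is over all $n$, $K$, and joint score laws.

The events $A_j$ are disjoint. The supremum is unchanged if model $0$ must be uniquely best, since one can mix in an arbitrarily rare item that only it solves. Thus $\mathcal E(\tau)$ is the worst-case probability of verifying a strictly inferior model. If verifying any member of a tie for first place also counts as an error, the probability increases by at most $\tau$.

Write $\bar\Phi=1-\Phi$, let $\varphi$ be the normal density, and put $z_\tau=\bar\Phi^{-1}(\tau)$.

### 2.2 Why binary scores help

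Two comparisons with a common first model never have opposite signs:
$$g_{j0}\,g_{jl}\in\{0,1\}.\tag{2.1}$$
Let $u_{jl}=\sum_i g_{j0}(Z_i)g_{jl}(Z_i)$ count the rows where $j$ disagrees with both $0$ and $l$. When $j$ and $l$ disagree, exactly one of them agrees with $0$. Hence
$$u_{jl}\le m_{j0},\qquad u_{jl}+u_{lj}=m_{jl}.\tag{2.2}$$

The following picture motivates the results. Moving the comparison of $j$ with $0$ by $t$ standard errors moves its comparison with $l$ by at most $t\sqrt{u_{jl}/m_{jl}}$. By (2.2), the effects for $j$ and $l$ sum to at most $\sqrt2\,t$. Their verification regions are $2z_\tau$ standard errors apart. Each region can therefore be enlarged by $\sqrt2\,z_\tau$ before they meet, whereas general scores allow only $z_\tau$.

## 3 Winner Verification Without Multiplicity Adjustment

### 3.1 The worst-case error at small levels

**Theorem 3.1 (One rival carries the risk).** There are universal constants $C,\epsilon>0$ with the following property. In the setting of Section 2.1, for every $\tau$, $n$, $K$, and score law, there is a nonrandom $j^*\ge1$ such that
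$$\sum_{j\ge1,\;j\ne j^*}\Pr(A_j)\le C\tau^{1+\epsilon}.$$
Moreover,
$$\frac{\tau}{1-\tau}\le\mathcal E(\tau)\le\tau+C\tau^{1+\epsilon}.$$

Appendices A.2–A.4 prove the upper bounds in three steps. First, a verified model stays in the lead on a larger, unobserved panel, except with probability of smaller order than $\tau$. Second, every model other than $0$ and $j^*$ has a fixed rival that is much harder to beat jointly with model $0$ than a single null comparison. Third, the leader of the larger panel is a symmetric function of its rows, so this joint event can be bounded without a union bound.

### 3.2 Fixed levels

**Theorem 3.2 (Large discordance).** As $m\to\infty$, uniformly for $\tau$ in compact subsets of $(0,1/2)$,
$$\mathcal E(\tau,m)\le\Gamma(\tau)+o(1),\qquad \Gamma(\tau)=\frac{\tau}{\Phi((\sqrt2-1)z_\tau)}.$$

The proof is in Appendix A.5. Only the count against model $0$ needs to be large. There is no condition relating $K$ to $n$.

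**Table 1.** Bounds on $\lim_{m\to\infty}\mathcal E(\tau,m)$, compared with the bound for general Gaussian estimates.

| One-sided level $\tau$ | Lower bound $\tau/(1-\tau)$ | Upper bound $\Gamma(\tau)$ | Gaussian bound $2\tau$ |
|---|---|---|---|
| 5% | 5.26% | 6.65% | 10% |
| 2.5% | 2.56% | 3.16% | 5% |
| 0.5% | 0.503% | 0.583% | 1% |

### 3.3 The two-sided rule in finite samples

**Theorem 3.3 (Finite-sample validity).** There are universal positive constants $\alpha_0,m_0,C_0$ such that the following holds in the setting of Section 2.1. Let $0<\alpha\le1/2$ and $\tau=\alpha/2$.

1. If $\alpha\le\alpha_0$, then $\Pr(\bigcup_{j\ge1}A_j)\le\alpha$.
2. For every $\alpha\le 1/2$, the probability of verifying some $j\ge1$ with $m_{j0}\ge m_0$ or $\mu_0-\mu_j\ge C_0/n$ is at most $\alpha$.

In particular, a rule that also requires $m_0$ discordances in each comparison has error at most $\alpha$.

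Appendix A.6 gives the proof. These bounds cover panel-selected updates. Put all parents and preassigned children in one pool, and deploy a child only if it is verified. Choose model $0$ to be a parent whenever a parent is best. Deploying a child that fails to improve on the best parent is then an event contained in $\bigcup_{j\ge1}A_j$.

### 3.4 Limits of the guarantee

**Proposition 3.4.** Fix $0<\tau<1/2$.

1. For every $m$, $\mathcal E(\tau,m)\ge\tau/(1-\tau)$.
2. For scores in $\{0,1/2,1\}$, verification by individually valid level-$\tau$ sign tests can have error tending to $2\tau$.
3. For binary scores, the conditional probability of $A_1$, given that model $1$ is the unique top scorer, can be arbitrarily close to one.

The constructions are in Appendix A.7. Part 3 explains why the proofs enlarge the panel instead of conditioning on its winner.

## 4 Discussion, Limitations, and Conclusion

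For binary scores, beating every rival supplies almost the entire correction for having been selected, provided the level is small. At conventional levels and large discordance counts, it leaves a modest inflation that does not depend on the number of candidates.

The constants in Theorems 3.1 and 3.3 are not computed, and the proofs would give poor values. In particular, we do not prove that the unmodified two-sided 5% rule has error at most 5% with zero tolerance. The unresolved case concerns models that disagree with the best one on a bounded number of panel items. Whether the limit in Table 1 equals $\tau/(1-\tau)$ is also left open.

The guarantees are unconditional. They do not cover clustered items or candidates trained on the panel. The rule also abstains when the top two models are indistinguishable, even if both improve on the incumbent.

## A Notation and Complete Proofs

| Result | Location | Main ingredient |
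|---|---|---|
| Theorem 3.1 | A.2–A.4 | Persistence of the leader and a three-model entropy gap |
| Theorem 3.2 | A.5 | Tilted row deletion and disjoint growing regions |
| Theorem 3.3 | A.6 | Both theorems and one extra row |
| Proposition 3.4 | A.7 | Explicit constructions |

### A.1 Conventions and cited inequalities

Extend the panel to an infinite iid sequence. *Stage $N$* means that counts use the first $N$ rows. Write $J_N=j$ when $j$ is the unique top scorer at that stage, and $J_N=\varnothing$ when there is a tie.

A superscript $(i)$ denotes a stage-$(N-1)$ quantity computed after deleting row $i$ from the first $N$ rows. Let $\mathcal F_N$ be generated by the unordered first $N$ rows and all later rows. These $\sigma$-fields decrease in $N$. For a symmetric function $U$ of the first $N-1$ rows,
$$\mathbb E[U\mid\mathcal F_N]=\frac1N\sum_{i=1}^N U^{(i)}.\tag{A.1}$$

For $b>c$, put $m=b+c$, $M=b-c$, and
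$$I(b,c)=b\log(2b/m)+c\log(2c/m)\le M^2/m.$$
Zubkov and Serov [18] give $p(b,c)\ge\bar\Phi(\sqrt{2I(b,c)})$. Also, $p(b,c)\ge1/2$ whenever $b-c\le1$. With $L=z_\tau^2/2$, it follows that
$$p(b,c)\le\tau\ \Longrightarrow\ M\ge2,\quad I(b,c)\ge L,\quad M^2\ge Lm,\quad m\ge L.\tag{A.2}$$
As $\tau\to0$, $e^{-L}=\tau^{1-o(1)}$.

For nonnegative vectors, define
$$\mathsf D(Q,R)=\sum_v\Big(Q_v\log\frac{Q_v}{R_v}-Q_v+R_v\Big),\qquad \mathsf H(Q,R)=\|\sqrt Q-\sqrt R\|_2.$$
We have $\mathsf H^2\le\mathsf D$. Neither increases when coordinates are merged or dropped.

If $Q$ is multinomial on eight types with mean $R$, Agrawal [1] proves
$$\mathbb E\,e^{s\mathsf D(Q,R)}\le(1-s)^{-7},\qquad 0\le s<1.\tag{A.3}$$
The bound also holds for sampling without replacement, by Hoeffding's convex comparison [6]. Indeed, the count vector without replacement can be realized as a conditional expectation of the count vector with replacement, and $e^{s\mathsf D(\cdot,R)}$ is convex.

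Constants denoted by $C$ may change from line to line.

### A.2 Verified winners persist

**Lemma A.1.** For each integer $r\ge2$, there are $C_r,\epsilon_r>0$, depending only on $r$, such that
$$\sum_j\Pr(A_j,\ J_{rn}\ne j)\le C_r\tau^{1+\epsilon_r}.$$

*Proof.* We may assume that $\tau$ is small in terms of $r$, so that $L\ge1$. Fix an ordered pair of models. Let $v_N$ be the fraction of $n$-subsets of the first $N$ rows on which its test rejects.

*Step 1: rejection from a near tie.* We claim that, for $n\le N\le rn$,
$$M\le1\text{ at stage }N\ \Longrightarrow\ v_N\le\theta_N:=C_r\tau^{1+2\epsilon_r}\sqrt{(N-n)/n}.\tag{A.4}$$

Changing a regression into a repair cannot decrease $v_N$, so assume $M\in\{0,1\}$. Of the $m$ discordant rows, let a uniform $n$-subset retain $q$ and omit $w=m-q$. Write $\pi_q$ for the mass function of a sum of $q$ fair signs. Given $q$, the retained margin equals $s$ with probability
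$$\pi_q(s)\,\frac{\pi_w(M-s)}{\pi_m(M)}.$$
By (A.2), rejection requires $q\ge L$, $w\ge1$, and $(M-s)^2\ge Lq/4$.

Use the standard estimates $\pi_w(x)\le Cw^{-1/2}e^{-x^2/(Cw)}$ and $\pi_m(M)\ge m^{-1/2}/C$. They bound the fraction above by $C\sqrt{1+q/w}\,e^{-Lq/(Cw)}$. Absorbing the square root into the exponential and summing over rejecting $s$ gives
$$v_N\le C\tau\,\mathbb E\big[e^{-Lq/(Cw)};\ q\ge L,\ w\ge1\big].$$

We bound this expectation twice. It vanishes unless $m\ge L$. The hypergeometric Chernoff bound gives $\Pr(q\le m/(2r))\le e^{-m/(8r)}$, and otherwise $q/w\ge1/(2r)$. So the expectation is at most $2e^{-L/(Cr)}$.

It is also at most $C\,\mathbb E[w/(q+1)]$. Since $\binom mq\frac{m-q}{q+1}=\binom m{q+1}$, Vandermonde's identity gives
$$\mathbb E\frac{w}{q+1}\le\binom N{n+1}\Big/\binom Nn\le\frac{N-n}{n}.$$
The geometric mean of the two bounds proves (A.4). For small $\tau$, all $\theta_N\le1/e$.

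*Step 2: one deletion.* Let $\psi_\theta(v)=(v-\theta)_+^2/v$, with $\psi_\theta(0)=0$, and let $\operatorname{ent}(\xi)=\xi\log\xi-\xi+1$. For $v,\theta>0$ and $\xi\ge0$,
$$\psi_\theta(v\xi)-\psi_\theta(v)-v\psi_\theta'(v)(\xi-1)\le14\min(v,\theta)\operatorname{ent}(\xi).\tag{A.5}$$
To see this, compare $\psi_\theta''(y)=2\theta^2y^{-3}\mathbf 1\{y>\theta\}$ with $(y\log y)''=1/y$.

- If $v\le\theta$, use $\psi_\theta''(y)\le2/y$.
- If $v>\theta$ and $\xi\ge1/2$, use $\psi_\theta''(y)\le4\theta/(vy)$ for $y\ge v/2$.
- If $v>\theta$ and $\xi<1/2$, the left side is at most its value at $\xi=0$, which is at most $2\theta$. Here $\operatorname{ent}(\xi)>1/7$.

Suppose $N>n$ and $v_N>0$. The numbers $\xi_i=v^{(i)}/v_N$ have average one. Let $O$ be the set omitted by a uniform $n$-subset. Maclaurin's inequality gives $\mathbb E\prod_{i\in O}\xi_i\le1$. Conditional on rejection, this expectation is at most $1/v_N$, and $i\in O$ with probability $(N-n)\xi_i/N$. Jensen's inequality now gives
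$$\frac1N\sum_i\operatorname{ent}(\xi_i)\le\frac{\log(1/v_N)}{N-n}.$$

We have $|\partial_\theta\psi_\theta|\le2$, and $\min(v,\theta)\log(1/v)\le\theta\log(1/\theta)$ for $\theta\le1/e$. Averaging (A.5) therefore yields
$$\frac1N\sum_i\psi_{\theta_{N-1}}(v^{(i)})\le\psi_{\theta_N}(v_N)+\delta_N,\tag{A.6}$$
where
$$\delta_N=2(\theta_N-\theta_{N-1})+\frac{14\,\theta_N\log(1/\theta_N)}{N-n}.$$
This also holds when $v_N=0$. From the form of $\theta_N$,
$$\sum_{N=n+1}^{rn}\delta_N\le C_r\tau^{1+2\epsilon_r}\log(1/\tau).$$

*Step 3: all models.* Put $U_{j,N}=\min_{l\ne j}\psi_{\theta_N}(v_N^{jl})$, so that $U_{j,n}=\mathbf 1_{A_j}$. If $J_N\ne j$, some margin of $j$ is nonpositive, and it remains at most one after any deletion. By (A.4), both $U_{j,N}$ and $U_{j,N-1}$ then vanish. If $J_N=j$, apply (A.6) to the rival attaining the minimum. In both cases,
$$\mathbb E[U_{j,N-1}\mid\mathcal F_N]\le U_{j,N}+\delta_N\mathbf 1\{J_N=j\}.$$
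Iterate this inequality and integrate over $\{J_{rn}\ne j\}\in\mathcal F_{rn}$. The result is
$$\Pr(A_j,\ J_{rn}\ne j)\le\sum_N\delta_N\Pr(J_N=j).$$
Summing over $j$ proves the lemma. ∎

### A.3 An entropy gap for three models

Classify rows into eight types by $(f_0,f_j,f_l)$. Any nonnegative vector on these types determines repair and regression totals for each comparison.

Fix such a vector $\Lambda$ and numbers $L,\eta>0$. Call $(j,l)$ *feasible* if there are nonnegative vectors $Q,R$ such that:

- under $Q$, both comparisons $(j,0)$ and $(j,l)$ have $b>c$ and $I(b,c)\ge L$;
- $\mathsf D(Q,R)\le(1+\eta)L$ and $\mathsf H^2(R,\Lambda)\le\eta L$.

**Lemma A.2.** There is a universal $\eta\in(0,1)$ with the following property. If $M_{j0}\le0$ and $M_{l0}\le0$ under $\Lambda$, then $(j,l)$ and $(l,j)$ are not both feasible.

*Proof.* By homogeneity, take $L=1$. Suppose there are counterexamples with $\eta\to0$. Call a comparison *nearly null* if $\sqrt b-\sqrt c\le o(1)$ under $\Lambda$ along this sequence.

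*One comparison.* Let $Q,R$ witness feasibility, and consider one of their two required comparisons. Suppose it is nearly null. Write $(b,c)$ for its totals under $Q$ and $(\beta,\gamma)$ for those under $R$. Then $\sqrt\beta-\sqrt\gamma\le o(1)$. Direct calculation gives
$$\mathsf D\big((b,c),(\beta,\gamma)\big)=I(b,c)+\mathsf D\big((\tfrac m2,\tfrac m2),(\beta,\gamma)\big)+\frac{b-c}{2}\log\frac\gamma\beta.\tag{A.7}$$
The left side is at most $1+o(1)$.

We have $m\ge1$ and $b\ge m/2$. The bound $\mathsf D(b,\beta)\le2$ then gives $\beta\ge e^{-5}m/2$. Hence $\gamma>0$ eventually, and $\log(\gamma/\beta)\ge-o(m^{-1/2})$. The Hellinger bound gives $\sqrt b-\sqrt c\le2+o(1)$, so $b-c=O(\sqrt m)$. The last term of (A.7) is thus at least $-o(1)$. It follows that
$$\mathsf D\big((b,c),(\beta,\gamma)\big)=1+o(1),\qquad \sqrt\beta=\sqrt{m/2}+o(1),\qquad \sqrt\gamma=\sqrt{m/2}+o(1).\tag{A.8}$$
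In particular, the reversed comparison is nearly null too.

*Two comparisons.* Suppose $(j,l)$ is feasible and nearly null. Then (A.8) applies to both $(j,0)$ and $(j,l)$. Let $V_l$ consist of the two types with $f_j=f_0\ne f_l$, and define $V_j$ symmetrically.

The types in $V_l$ are concordant for $(j,0)$. By (A.8) for that comparison, they contribute $o(1)$ to $\mathsf D(Q,R)$. Thus $\sqrt{Q_v}=\sqrt{R_v}+o(1)$ on $V_l$.

Now let $b,c,\beta,\gamma$ refer to $(j,l)$. The contribution of its repair types to $\mathsf D(Q,R)$ equals $\mathsf D(b,\beta)$ plus the divergence of $Q$ from $(b/\beta)R$ on those types. The analogous identity holds for regressions. By (A.8), both remainders are $o(1)$. For the repair type $v\in V_l$, we conclude that
$$\sqrt{R_v/\beta}\;\big|\sqrt b-\sqrt\beta\big|=o(1).$$
The same holds for the regression type in $V_l$, with $c,\gamma$ in place of $b,\beta$.

Since $b-c\ge\sqrt m$, both $\sqrt b$ and $\sqrt c$ are at distance at least $1/4$ from $\sqrt{m/2}$. Therefore $R(V_l)=o(\beta+\gamma)$. The total $\beta+\gamma=R(V_j\cup V_l)$ is bounded below and $\mathsf H(R,\Lambda)\to0$, so
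$$\Lambda(V_l)/\Lambda(V_j\cup V_l)\to0.\tag{A.9}$$

*Conclusion.* By symmetry, assume $M_{jl}\le0$ under $\Lambda$. Then (A.9) holds, and (A.8) shows that $(l,j)$ is nearly null. So (A.9) also holds with $j$ and $l$ exchanged. The two ratios sum to one, a contradiction. ∎

### A.4 Proof of Theorem 3.1

By enlarging $C$, we may assume that $\tau$ is small. Take $\eta$ from Lemma A.2 and $L=z_\tau^2/2$. For each triple, let $\Lambda$ be $n$ times its vector of type probabilities.

By Lemma A.2, at most one $j\ge1$ has $(j,l)$ feasible for every $l\notin\{0,j\}$. Call it $j^*$, choosing arbitrarily if there is none. For every other $j\ge1$, fix $l(j)$ with $(j,l(j))$ infeasible, and classify rows by $(f_0,f_j,f_{l(j)})$.

Choose an integer $r$ with $\sqrt r-1\ge\sqrt{8/\eta}$. Let $Q_j$ be the type counts on the panel. Let $G_j$ be the counts on rows $n+1,\dots,rn$, divided by $r-1$. Put
$$R_j=\frac{Q_j+(r-1)G_j}{r}.$$

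The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ has two consequences. First, $\mathbb E\,\mathsf H^2(G_j,\Lambda)\le8$. So the event $T_j=\{\mathsf H(G_j,\Lambda)\le4\}$ has probability at least $1/2$, and it is independent of $A_j$. Second, since $R_j-G_j=(Q_j-R_j)/(r-1)$ and $Q_j\le rR_j$,
$$\mathsf H(R_j,G_j)\le\frac{\mathsf H(Q_j,R_j)}{\sqrt r-1}.$$

Suppose $A_j\cap T_j$ occurs and $\mathsf D(Q_j,R_j)\le(1+\eta)L$. For small $\tau$,
$$\mathsf H(R_j,\Lambda)\le\tfrac12\sqrt{\eta L}+4\le\sqrt{\eta L}.$$
Together with (A.2), this contradicts infeasibility. Hence
$$\frac12\sum_{j\notin\{0,j^*\}}\Pr(A_j)\le\sum_j\Pr(A_j,\ J_{rn}\ne j)+\sum_{j\notin\{0,j^*\}}\Pr\big(J_{rn}=j,\ \mathsf D(Q_j,R_j)>(1+\eta)L\big).$$

Lemma A.1 bounds the first sum on the right. Given $\mathcal F_{rn}$, the leader and its classification are fixed, and $Q_j$ is a count vector sampled without replacement with mean $R_j$. By (A.3) with $s=1/(1+\eta/2)$, the second sum is at most
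$$C\exp\Big(-\frac{1+\eta}{1+\eta/2}\,L\Big).$$
Both bounds are $O(\tau^{1+\epsilon})$ for a universal $\epsilon>0$.

Finally, $\Pr(A_{j^*})\le\tau$, because the exact test is valid for the fixed pair $(j^*,0)$. The lower bound is Proposition 3.4(1). ∎

### A.5 Proof of Theorem 3.2

Fix a compact range of levels and write $z=z_\tau$. Fix $\eta>0$ with $2\eta<z$ throughout that range. In this proof, constants depend only on the range and on $\eta$. Write $m_*$ for the count threshold, which is taken large. We may assume $n\ge m_*$.

By the Berry–Esseen theorem, $p(b,c)\ge\bar\Phi(M/\sqrt m)-m^{-1/2}$. Rejection therefore implies $z\sqrt m-M\le1/\varphi(z)$. So there is a constant $\kappa\ge0$ with
$$p(b,c)\le\tau\ \Longrightarrow\ (M+\kappa)/\sqrt{m+1}\ge z.$$

*Step 1: growing regions.* Put
$$\ell=\sqrt2(z-2\eta),\qquad n'=\lceil nm_*^{-1/4}\rceil,\qquad h=\ell/n',\qquad t_N=(N-n)h$$
for $n\le N\le n+n'$. Then $Nh=O(m_*^{1/4})$ and $Nh^2=O(1)$.

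At stage $N$, for $j\ge1$ and $l\ne j$, define
$$X_{jl}=\frac{M_{jl}+\kappa}{\sqrt{m_{jl}+1}},\qquad Y_{jl}=X_{jl}+t_N\sigma_{jl}-z,$$
where
$$\sigma_{j0}=1,\qquad \sigma_{jl}=\frac1{\sqrt2}\Big(\frac{u_{jl}+1/2}{m_{jl}+1}+\frac12\Big)\quad(l\ge1).$$
The AM–GM inequality and (2.2) give
$$\sigma_{jl}\ge\sqrt{u_{jl}/(m_{jl}+1)}\ \text{ for all }l\ne j,\qquad \sigma_{jl}+\sigma_{lj}=\sqrt2\ \text{ for }l\ge1.\tag{A.10}$$

Deleting row $i$ changes $Y_{jl}$ by
$$\Delta_i=Y_{jl}^{(i)}-Y_{jl}=-h\sigma_{jl}-\frac{g_{jl}(Z_i)}{\sqrt{m_{jl}+1}}+e_i.\tag{A.11}$$
Here $e_i=0$ on concordant rows. On discordant rows,
$$|e_i|\le\frac{C(1+|X_{jl}|)}{m_{jl}+1}\le\frac{C}{\sqrt{m_{jl}+1}}.$$

Fix a nondecreasing $C^2$ function $\chi$ that is zero on $(-\infty,-\eta]$ and one on $[0,\infty)$. For a constant $m_1$ chosen in Step 2, put
$$B_{jl}=\mathbf 1\{M_{jl}\ge2\text{ or }m_{jl}>m_1\},$$
$$U_{j,N}=\mathbf 1\{m_{j0}\ge m_*\}\,\min_{l\ne j}\min\{\chi(Y_{jl}),B_{jl}\}.$$
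Then $U_{j,n}=1$ on $A_j\cap\{m_{j0}\ge m_*\}$.

*Step 2: disjointness.* Call $j\ge1$ *active* at stage $N>n$ if $U_{j,N}>0$ or some $U_j^{(i)}>0$. Suppose two models $j,l\ge1$ are active.

If $m_{jl}\le m_1$, the factors $B$ force both $M_{jl}\ge1$ and $M_{lj}\ge1$, which is impossible. If $m_{jl}>m_1$, then (A.11) gives $Y_{jl}+Y_{lj}\ge-2\eta-C/\sqrt{m_1}$. By (A.10), however,
$$Y_{jl}+Y_{lj}\le\frac{2\kappa}{\sqrt{m_1}}+\sqrt2\,\ell-2z=\frac{2\kappa}{\sqrt{m_1}}-4\eta.$$
Fix $m_1$ large enough that these bounds conflict. At most one model is then active at each stage.

*Step 3: using $\mu_j\le\mu_0$.* Let $\rho=\bar\Phi/\varphi$ be the Mills ratio. It is decreasing and satisfies $x\rho(x)-\rho'(x)=1$. On every half-line $[x_0,\infty)$, both $\rho''$ and $(1+|x|)\rho'(x)$ are bounded.

Put $x_N=z-t_N-2\eta$. From the first $N-1$ rows, compute
$$\lambda_j=\frac{Nh}{\sqrt{m_{j0}+1}}\,\frac{\rho(X_{j0})}{\rho(x_N)}.$$
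Row $N$ is independent of these rows and $\mathbb E g_{j0}\le0$. Thus (A.1) gives
$$\mathbb EU_{j,N-1}\le\mathbb E\Big[\frac1N\sum_iw_iU_j^{(i)}\Big],\qquad w_i=1-\lambda_j^{(i)}g_{j0}(Z_i).\tag{A.12}$$

The sum vanishes unless $j$ is active, so assume that it is. All unmarked counts now refer to stage $N$. We have $m_{j0}\ge m_*$, and one deletion changes $X_{j0}$ by $O(m_*^{-1/2})$. Hence every $X_{j0}^{(i)}\ge x_N$, and
$$0\le\lambda_j^{(i)}\le Nh/\sqrt{m_{j0}}\le1.\tag{A.13}$$
In particular, $0\le w_i\le2$.

For the pair $(j,0)$, write $x=M/\sqrt m$ and $x^\pm=x+(\kappa\pm1)/\sqrt m$. Then
$$\frac{b\rho(x^-)-c\rho(x^+)}{\sqrt m}=\frac{\sqrt m}{2}\big[\rho(x^-)-\rho(x^+)\big]+\frac x2\big[\rho(x^-)+\rho(x^+)\big].$$
This equals $-\rho'(x)+x\rho(x)+O(m^{-1/2})=1+O(m^{-1/2})$. Since $h/\sqrt{m_*}=O(1/N)$, we obtain
$$\frac1N\sum_iw_i=1-\frac{h}{\rho(x_N)}+O(1/N).\tag{A.14}$$

*Step 4: one rival suffices.* Let $F$ be a factor attaining the minimum in $U_{j,N}$. Then $U_{j,N}=F$ and $U_j^{(i)}\le F^{(i)}$. We claim that
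$$\sum_iw_i(F^{(i)}-F)\le C.\tag{A.15}$$

If $F=B_{jl}$, an increase requires that $m_{jl}\le m_1$ and that a discordant row be deleted. The sum is then at most $2m_1$.

If $F=\chi(Y_{jl})$, Taylor's theorem gives $F^{(i)}-F\le\chi'(Y_{jl})\Delta_i+C\Delta_i^2$. By (A.11), $\sum_i\Delta_i^2=O(1)$. It remains to bound the linear term when $\chi'(Y_{jl})>0$, and in that case $X_{jl}=O(1)$. Equations (A.11) and (A.14) give
$$\sum_iw_i\Delta_i=-Nh\sigma_{jl}+\frac{\sum_i\lambda_j^{(i)}g_{j0}(Z_i)g_{jl}(Z_i)}{\sqrt{m_{jl}+1}}+O(1).$$
By (2.1), (2.2), (A.13), and (A.10), the middle term is at most
$$\frac{Nh\,u_{jl}}{\sqrt{m_{j0}(m_{jl}+1)}}\le Nh\sqrt{\frac{u_{jl}}{m_{jl}+1}}\le Nh\sigma_{jl}.$$
This proves (A.15).

*Step 5: summation.* Combining (A.12), (A.14), and (A.15) gives
$$\mathbb EU_{j,N-1}\le e^{-h/\rho(x_N)}\,\mathbb EU_{j,N}+\frac CN\Pr(j\text{ is active at stage }N).$$
Sum over $j\ge1$ and iterate. By Step 2, the activity probabilities sum to at most one at each stage, and $\sum_jU_{j,n+n'}\le1$. Therefore
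$$\sum_{j\ge1}\mathbb EU_{j,n}\le\exp\Big(-\sum_{N=n+1}^{n+n'}\frac h{\rho(x_N)}\Big)+Cm_*^{-1/4}.$$
The exponent is a Riemann sum with error $O(h)$, and $1/\rho=-(\log\bar\Phi)'$. Hence
$$\mathcal E(\tau,m_*)\le\frac{\bar\Phi(z-2\eta)}{\Phi\big((\sqrt2-1)(z-2\eta)\big)}+Cm_*^{-1/4}.$$
Let $m_*\to\infty$ and then $\eta\to0$. ∎

### A.6 Proof of Theorem 3.3

Choose $\tau_0\in(0,1/4]$ with $C\tau_0^\epsilon\le1$ in Theorem 3.1, and put $\alpha_0=2\tau_0$. This proves part 1, and also part 2 for $\tau\le\tau_0$.

For $\tau\in[\tau_0,1/4]$, we have $z_\tau\ge0.67$ and so $\Gamma(\tau)\le1.7\tau$. Theorem 3.2 supplies an integer $m_0$ with $\mathcal E(\tau,m_0)\le1.8\tau$ throughout this range.

It remains to treat small counts. On $A_j$, all margins of $j$ are at least two, so $J_{n+1}=j$. Given $\mathcal F_{n+1}$, the last row is a uniform choice among the $n+1$ rows. Therefore
$$\sum_{j\ge1}\Pr(A_j,\ m_{j0}<m_0)\Pr(f_j\ne f_0)\le\frac{m_0}{n+1}.$$
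Indeed, on the events counted on the left, the last row is one of at most $m_0$ rows where $J_{n+1}$ and model $0$ disagree.

Since $\Pr(f_j\ne f_0)\ge\mu_0-\mu_j$, models with deficit at least $C_0/n$ and count below $m_0$ contribute at most $m_0/C_0$. Take $C_0=5m_0/\tau_0$. The total error is at most $2\tau=\alpha$. ∎

### A.7 Proof of Proposition 3.4

*Part 1.* Split the item space into blocks $1,\dots,K$ with masses proportional to $\delta,\delta^2,\dots,\delta^K$. Model $0$ is correct on half of each block. Model $j$ has the opposite score on block $j$ and agrees with model $0$ elsewhere. All accuracies equal $1/2$.

As $n\to\infty$, all discordance counts diverge. The standardized margins against model $0$ converge to independent standard normals $W_1,\dots,W_K$. Now let $\delta\to0$. The standardized margin of $j$ over $l$ tends to $W_j$ for $l>j$, and to $-W_l$ for $1\le l<j$. Thus $\Pr(A_j)\to\tau^j$. Sum over $j$ and let $K\to\infty$.

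*Part 2.* Let $f_0=1/2$, let $f_1$ be a fair Bernoulli variable, and let $f_2=1-f_1$. All means agree, and every paired difference is a multiple of a fair sign. Each sign test is therefore valid. Model $1$ is verified on the upper binomial tail and model $2$ on the lower tail. The total probability tends to $2\tau$.

*Part 3.* Put mass $1/2$ on one item that only model $0$ solves. Spread the remaining mass uniformly over $n^3$ items, all solved by model $1$. Let $s=\lceil n/2+z_\tau\sqrt n\rceil$. For each $s$-subset of these items, add a model that solves exactly that subset.

With probability tending to one, none of the $n^3$ items repeats on the panel. On that event, model $1$ is the unique leader exactly when its score $b\sim\operatorname{Bin}(n,1/2)$ exceeds $s$. This has limiting probability $\bar\Phi(2z_\tau)>0$.

If $b\ge s+n^{1/4}$, then against every subset model, model $1$ has no regressions and at least $n^{1/4}$ repairs. Its standardized margin over model $0$ is at least $2z_\tau$. It is therefore verified for large $n$. Since $\Pr(s<b<s+n^{1/4})\to0$, we conclude that $\Pr(A_1\mid J_n=1)\to1$. ∎
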